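\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Pro}{\operatorname{P}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{The Alternating Proximity Mapping Method for General Convex-Concave Functions: The Sharp Step-Size Threshold and the Role of Dimension}
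\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ouyang defined the alternating proximity mapping method for general convex-concave functions, proved convergence when the coupling is bilinear, and left the general case open. We prove convergence for every convex-concave function that has a saddle-point and a finite coupling constant $L$. No differentiability is required in either variable. If the limiting step sizes satisfy $\gamma:=\tau\sigma L^2<1$, then the function values at the averaged iterates converge at the rate $O(k^{\delta-1})$ for every $\delta>\gamma$. If one of the two spaces is finite-dimensional, or if the coupling is smooth in the first variable, then the iterates converge weakly to a saddle-point and the rate is $O(1/k)$.

Two counterexamples complement these results. For every $\gamma>1$ the method can fail on a smooth problem in $\R^2\times\R^3$, so the threshold is $1$, whereas it is $4/3$ for bilinear coupling. For every $\gamma\in(0,1)$ there is a nonsmooth problem on two infinite-dimensional spaces for which the iterates are unbounded and the rate $O(1/k)$ fails.
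\end{abstract}

\section{Introduction}

Let $\HH_1$ and $\HH_2$ be real Hilbert spaces, and give $\HH_1\times\HH_2$ its usual inner product. Let $X\subseteq\HH_1$ and $Y\subseteq\HH_2$ be nonempty convex sets. We study the \emph{convex-concave saddle-point problem}
\begin{equation}\label{eq:problem}
\underset{x\in X}{\operatorname{minimize}}\ \underset{y\in Y}{\operatorname{maximize}}\ f(x,y).
\end{equation}
The method considered below evaluates $f$ at extrapolated points, which may leave $X\times Y$. We therefore take $f:X'\times Y'\to\R$, where $X\subseteq X'\subseteq\HH_1$ and $Y\subseteq Y'\subseteq\HH_2$. For $y\in Y'$, let $F_y$ equal $f(\cdot,y)$ on $X$ and $+\infty$ elsewhere. For $x\in X'$, let $H_x$ equal $-f(x,\cdot)$ on $Y$ and $+\infty$ elsewhere. Our standing assumptions are as follows.
\begin{itemize}[leftmargin=3em]
\item[(A1)] All the functions $F_y$ and $H_x$ are convex and lower semicontinuous.
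\item[(A2)] There is a \emph{coupling constant} $L\ge0$ such that, for all $x,x'\in X'$ and $y,y'\in Y'$,
\[
|f(x,y)-f(x',y)-f(x,y')+f(x',y')|\le L\norm{x-x'}\norm{y-y'}.
\]
\item[(A3)] There is a \emph{saddle-point} $z^*=(x^*,y^*)\in X\times Y$, that is,
\[
(\forall x\in X)(\forall y\in Y)\quad f(x^*,y)\le f^*:=f(x^*,y^*)\le f(x,y^*).
\]
\end{itemize}
Assumption (A2) concerns only the interaction between the variables. It is unchanged when a function of $x$ alone, or of $y$ alone, is added to $f$.

We write $\partial$ for the convex subdifferential, $\Pro_A$ for the projector onto a closed convex set $A$, and $a_+=\max\{a,0\}$. For $z=(x,y)$ and $z'=(x',y')$ in $X\times Y$, the \emph{saddle operator} and the \emph{gap} are
\[
T(z):=\partial F_y(x)\times\partial H_x(y),\qquad G(z,z'):=f(x,y')-f(x',y).
\]

\subsection{Related work}

The alternating proximity mapping method, stated in \eqref{eq:scheme} below, was introduced by Ouyang \cite{Ouyang}. Each iteration takes one proximal step in each variable, with the other variable frozen at an extrapolated point. The step sizes are $\tau_k,\sigma_k$ and the extrapolation parameters are $\alpha_k,\beta_k$. The main results of \cite{Ouyang}, Theorems~4.1 and~4.2, concern
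\begin{equation}\label{eq:bilinear}
f(x,y)=\innp{Kx,y}+g(x)-h(y),
\end{equation}
where $K$ is bounded and linear and $g,h$ are proper, convex, and lower semicontinuous. They assume that the step sizes are bounded and that
\begin{equation}\label{eq:old}
\begin{gathered}
\norm{K}\beta_k^2=\frac1{\tau_k}-\frac1{\tau_{k+1}},\qquad
\norm{K}(1-\alpha_{k-1})^2=\frac1{\sigma_k}-\frac1{\sigma_{k+1}},\\
\norm{K}\limsup_k\tau_k<\tfrac12,\qquad \norm{K}\limsup_k\sigma_k<\tfrac12.
\end{gathered}
\end{equation}
They show that the iterates are bounded, that the values at the averaged iterates tend to $f^*$, and that the weak cluster points of the averages are saddle-points. When both spaces are finite-dimensional, the iterates converge. Convergence for a general $f$ is left open in \cite[Section~1.2]{Ouyang}. The sequel \cite{OuyangStrong} also assumes \eqref{eq:bilinear}.

For \eqref{eq:bilinear} with constant step sizes, $\alpha_k\equiv1$, and $\beta_k\equiv0$, the method is that of Chambolle and Pock \cite{CP}, who proved convergence for $\tau\sigma\norm K^2<1$. Banert, Upadhyaya, and Giselsson \cite{BUG} showed that for $\alpha_k\equiv\alpha>1/2$ the exact condition is $\tau\sigma\norm K^2<4/(1+2\alpha)$. This bound equals $4/3$ at $\alpha=1$. Upadhyaya \cite{Upadhyaya} gave a sufficient condition for $0<\alpha\le1/2$.

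Nonbilinear coupling has been treated with other algorithms. Hamedani and Aybat \cite{HA} and Bo\c{t}, Csetnek, and Sedlmayer \cite{BCS} extrapolate partial gradients instead of points. The method of \cite{BCS} allows a coupling that is nonsmooth in $x$. It requires a gradient in $y$ that is Lipschitz in both variables, with constants satisfying $\tau\sigma L_{yx}^2+2\sigma L_{yy}<1$. Clason, Mazurenko, and Valkonen \cite{CMV} extrapolate points and obtain local convergence for a smooth coupling under a three-point condition. The recent works \cite{LRS} and \cite{Correcting} obtain, respectively, communication bounds and step-size restrictions that depend only on the coupling. Their methods follow the decoupled subproblems with an additional correction step.

\subsection{Comparison with related work}

We analyze the method of \cite{Ouyang} without modifying it. Our parameter condition \eqref{eq:P} is weaker than \eqref{eq:old}. Put $\gamma=\tau\sigma L^2$, where $\tau$ and $\sigma$ are the limiting step sizes.
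\begin{itemize}
\item Theorem~\ref{thm:values} proves convergence of the values at the averaged iterates, with a rate, for every $f$ satisfying (A1)--(A3) and every $\gamma<1$. In \cite{Ouyang} the coupling is bilinear and $\gamma<1/4$. In contrast to \cite{HA,BCS,CMV}, our coupling may be nonsmooth in both variables.
\item Theorem~\ref{thm:iterates} proves weak convergence of the iterates, the rate $O(1/k)$ at the averages, and the rate $o(1/\sqrt k)$ at the last iterate. It applies when at least one space is finite-dimensional. It also applies in arbitrary spaces when the coupling is smooth in $x$, and the smoothness constant does not restrict the step sizes. These two theorems contain the convergence statements of \cite[Theorems~4.1 and~4.2]{Ouyang}.
\item Theorem~\ref{thm:threshold} shows that the constant $1$ in the condition $\gamma<1$ is optimal. Thus the bound $4/3$, which we do not improve for \eqref{eq:bilinear}, does not extend to nonbilinear coupling.
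\item Theorem~\ref{thm:unbounded} shows that the additional hypothesis of Theorem~\ref{thm:iterates} cannot be dropped, however small the step sizes are.
\end{itemize}

Several of our tools are known. We view the method as an inexact proximal point algorithm \cite{Rockafellar}, as is done for optimistic gradient methods in \cite{MOP}. Monotonicity of the proximal point residual goes back to \cite{BL}, and perturbed versions for extrapolated methods appear in \cite{GTG,CZ}. We handle variable step sizes as in \cite{CV}, borrow a telescoping argument from \cite{CP}, and pass from gaps to values as in \cite{Ouyang}.

The main difficulty is that the errors are at first only square-summable, whereas the theory of \cite{Rockafellar} needs summable errors. Proposition~\ref{prop:finite} overcomes this. It shows that residuals at widely separated time scales are almost orthogonal, so that in finite dimension few scales can contribute substantially to the total error.

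\subsection{Outline}

Section~\ref{sec:pre} contains examples and elementary lemmas. Section~\ref{sec:method} states the method and derives the basic estimates. We prove the convergence theorems in Section~\ref{sec:conv} and give the counterexamples in Section~\ref{sec:counter}. Section~\ref{sec:end} lists the remaining questions.

\section{Preliminaries}\label{sec:pre}

\begin{example}\label{ex:classes}
The following functions satisfy (A1) and (A2) with $X'=\HH_1$.
\begin{enumerate}
\item The function \eqref{eq:bilinear} on closed convex sets $X$ and $Y$, with $L=\norm K$ and $Y'=\HH_2$. To make $f$ real-valued, replace $X$ by $X\cap\operatorname{dom}g$ and $Y$ by $Y\cap\operatorname{dom}h$ (both assumed nonempty), and redefine $g$ and $h$ to be zero outside these sets.
\item The Lagrangian $f(x,y)=g(x)+\innp{\psi(x),y}$ with $X=\HH_1$ and $Y=Y'=\R^m_+$. Here $g$ is convex and continuous, and $\psi:\HH_1\to\R^m$ is $L$-Lipschitz with convex components.
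\item The function $f(x,y)=\norm x(1-\norm y)$, with $X=\HH_1$, with $Y=Y'$ the closed unit ball, and with $L=1$. This coupling is nonsmooth in both variables.
\end{enumerate}
\end{example}

\begin{fact}\label{fact:standard}
{\rm\cite[Corollary~16.48, Lemmas~2.47 and~5.31]{BC}} Let $\HH$ be a real Hilbert space.
\begin{enumerate}
\item If $\psi,\chi$ are proper, convex, and lower semicontinuous on $\HH$ and $\chi$ is real-valued, then $\partial(\psi+\chi)=\partial\psi+\partial\chi$.
\item Let $Z\subseteq\HH$ be nonempty. If $(\norm{z^k-z})_k$ converges for every $z\in Z$ and all weak sequential cluster points of $(z^k)_k$ lie in $Z$, then $(z^k)_k$ converges weakly to a point of $Z$.
\item If nonnegative sequences satisfy $a_k\le(1+\nu_k)a_{k-1}+\nu_k'$ and $\sum_k(\nu_k+\nu_k')<\infty$, then $(a_k)_k$ converges.
\end{enumerate}
\end{fact}

\begin{lemma}\label{lem:gap}
Let $z=(x,y)$ and $z'$ belong to $X\times Y$.
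\begin{enumerate}
\item If $w\in T(z)$, then $G(z,z')\le\innp{w,z-z'}$. In particular, $T$ is monotone and $\innp{w,z-z^*}\ge G(z,z^*)\ge0$.
\item We have $-G(z,(x,y^*))\le f(z)-f^*\le G(z,(x^*,y))$. Hence $|f(z)-f^*|\le\norm w\norm{z-z^*}$ for every $w\in T(z)$.
\item Suppose that $(z^k)_k$ lies in $X\times Y$, converges weakly to $\bar z$, and satisfies $\limsup_kG(z^k,z')\le0$ for every $z'\in X\times Y$. Then $\bar z$ is a saddle-point.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Add the two subgradient inequalities. Monotonicity follows from $G(z,z')=-G(z',z)$, and $G(z,z^*)\ge0$ follows from (A3).

(ii): Use $f(x^*,y)\le f^*\le f(x,y^*)$ and then (i).

(iii): For fixed $z'=(x',y')$, the function $(x,y)\mapsto F_{y'}(x)+H_{x'}(y)$ is convex and lower semicontinuous, hence weakly lower semicontinuous. It equals $G(\cdot,z')$ on $X\times Y$ and $+\infty$ elsewhere. Therefore $\bar z\in X\times Y$ and $G(\bar z,z')\le0$ for every $z'$, which is the saddle-point property.
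\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\phi,\psi$ be proper, convex, and lower semicontinuous functions on a Hilbert space $\HH$, with a common domain $A$. Let $u\in\partial\phi(x)$.
\begin{enumerate}
\item If $\phi-\psi$ is $\lambda$-Lipschitz on $A$, then some $u'\in\partial\psi(x)$ satisfies $\norm{u-u'}\le\lambda$.
\item If $\phi-\psi$ agrees on $A$ with a differentiable function $D:\HH\to\R$, then $u-\nabla D(x)\in\partial\psi(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): For $x'\in A$ we have $\psi(x')+\lambda\norm{x'-x}-\psi(x)\ge\phi(x')-\phi(x)\ge\innp{u,x'-x}$. Thus $u\in\partial(\psi+\lambda\norm{\cdot-x})(x)$. Apply Fact~\ref{fact:standard}(i).

(ii): For $x'\in A$ and $0<t\le1$, put $x_t=x+t(x'-x)$. Then
\[
\psi(x')-\psi(x)\ge\frac{\psi(x_t)-\psi(x)}t\ge\innp{u,x'-x}-\frac{D(x_t)-D(x)}t.
\]
Let $t\downarrow0$.
\end{proof}

The next lemma is the only place where finite dimension enters. Its proof adapts the usual trace argument for counting almost orthogonal vectors.

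\begin{lemma}\label{lem:trace}
Let $(W_j)_{j\ge j_0}$, with $j_0\ge0$, be positive semidefinite symmetric operators on $\R^d$. Suppose that there are $C>0$ and $\theta\in(0,1)$ such that $\tr(W_iW_j)\le C\theta^{\min\{j,i-j\}}$ whenever $i>j\ge j_0$. Then $\sum_j\sqrt{\tr W_j}<\infty$.
\end{lemma}

\begin{proof}
We may assume $d\ge1$. For integers $s\ge1$, put $a_s=(2dC\theta^s)^{1/2}$ and $J_s=\{j:\tr W_j\ge a_s\}$. Let $J\subseteq J_s$ consist of $m$ indices that are at least $s$ and are congruent modulo $s$. Set $W=\sum_{j\in J}W_j/\tr W_j$. Since $\tr(W_j^2)\le(\tr W_j)^2$,
\[
m^2=(\tr W)^2\le d\tr(W^2)\le d\Big(m+m^2\frac{C\theta^s}{a_s^2}\Big)=dm+\frac{m^2}2.
\]
Hence $m\le2d$, and so $|J_s|\le(2d+1)s$. In particular $J_1$ is finite. Every other index with $\tr W_j>0$ lies in some $J_{s+1}\setminus J_s$, so
\[
\sum_{j\notin J_1}\sqrt{\tr W_j}\le\sum_{s\ge1}|J_{s+1}|\sqrt{a_s}<\infty.\qedhere
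\]
\end{proof}

\section{Alternating proximity mapping method}\label{sec:method}

\subsection{Algorithm}\label{sec:algorithm}

Let $\tau_k,\sigma_k>0$ and $\alpha_k,\beta_k\ge0$. Choose $(x^0,y^0)\in X'\times Y'$ and set $\bar x^0=x^0$. For $k\ge0$, the method of \cite{Ouyang} computes
\begin{equation}\label{eq:scheme}
\begin{aligned}
y^{k+1}&=\argmax_{y\in Y}\Big\{f(\bar x^k,y)-\frac1{2\sigma_k}\norm{y-y^k}^2\Big\},
&\bar y^{k+1}&=y^{k+1}+\beta_k(y^{k+1}-y^k),\\
x^{k+1}&=\argmin_{x\in X}\Big\{f(x,\bar y^{k+1})+\frac1{2\tau_k}\norm{x-x^k}^2\Big\},
&\bar x^{k+1}&=x^{k+1}+\alpha_k(x^{k+1}-x^k).
\end{aligned}
\end{equation}
For the steps to be defined, we assume that $\bar x^k\in X'$ and $\bar y^k\in Y'$. This is automatic if $X'=\HH_1$ and either $Y'=\HH_2$ or $\beta_k\equiv0$. We write
\[
z^k=(x^k,y^k),\qquad \hat z_k=(\hat x_k,\hat y_k)=\frac1{k+1}\sum_{i=1}^{k+1}z^i.
\]
In this section and the next we assume that
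\begin{equation}\label{eq:P}
\begin{gathered}
\sum_k\big(|\tau_{k+1}-\tau_k|+|\sigma_{k+1}-\sigma_k|+(1-\alpha_k)^2+\beta_k^2\big)<\infty,\\
\tau:=\lim_k\tau_k>0,\qquad\sigma:=\lim_k\sigma_k>0,\qquad\gamma:=\tau\sigma L^2<1.
\end{gathered}
\end{equation}
For $K\ne0$, condition \eqref{eq:old} implies \eqref{eq:P}: the step sizes are nondecreasing and bounded, and the two sums of squares telescope. For $K=0$ the iterates do not depend on $\alpha_k$ and $\beta_k$, so that case is covered as well.

Dividing the inner products of $\HH_1$ and $\HH_2$ by $\tau$ and $\sigma$ replaces $(\tau_k,\sigma_k,L)$ by $(\tau_k/\tau,\sigma_k/\sigma,\sqrt\gamma)$. This changes neither the iterates nor any of our conclusions. \emph{In all proofs we therefore take $\tau=\sigma=1$ and $L^2=\gamma$.}

\subsection{Auxiliary results}

Fix $\delta\in(\gamma,1)$. The letter $C$ denotes a positive constant, $(\varepsilon_k)$ a nonnegative square-summable sequence, and $(\nu_k)$ a nonnegative summable sequence. All three may change between occurrences. They may depend on the problem, the parameters, $z^0$, $z^*$, and $\delta$. They never depend on a test point $z$, and $C$ never depends on an index.

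For $k\ge1$, put
\[
\zeta^k=(\xi^k,\eta^k)=z^k-z^{k-1},\qquad S_k(x,y)=(\tau_{k-1}x,\sigma_{k-1}y).
\]
Set $S_0=S_1$, $\xi^0=0$, and $\alpha_{-1}=1$. We use the inner product $\innp{a,b}_k=\innp{a,S_k^{-1}b}$, its norm $\norm\cdot_k$, and the dual norm $\norm w_{k,*}=\norm{S_kw}_k$. Both norms are uniformly equivalent to $\norm\cdot$, with equivalence constants tending to $1$. By \eqref{eq:P},
\begin{equation}\label{eq:norms}
\norm\cdot_k^2\le(1+\nu_k)\norm\cdot_{k-1}^2,\qquad\norm\cdot_{k,*}^2\le(1+\nu_k)\norm\cdot_{k-1,*}^2.
\end{equation}

\begin{lemma}\label{lem:inexact}
For every $k\ge1$ there is $w^k=(u^k,v^k)\in T(z^k)$ such that the error $e^k=(e_1^k,e_2^k):=\zeta^k+S_kw^k$ satisfies
\begin{equation}\label{eq:errors}
\norm{e_1^k}\le\tau_{k-1}L\beta_{k-1}\norm{\eta^k},\qquad
\norm{e_2^k}\le\sigma_{k-1}L\norm{\xi^k-\alpha_{k-2}\xi^{k-1}}.
\end{equation}
Moreover, for every $z\in\HH_1\times\HH_2$,
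\begin{equation}\label{eq:distance}
\norm{z^k-z}_k^2+2\innp{w^k,z^k-z}+\norm{w^k}_{k,*}^2=\norm{z^{k-1}-z+e^k}_k^2.
\end{equation}
\end{lemma}

\begin{proof}
The optimality conditions for \eqref{eq:scheme} are
\begin{equation}\label{eq:optimality}
-\xi^k/\tau_{k-1}\in\partial F_{\bar y^k}(x^k),\qquad-\eta^k/\sigma_{k-1}\in\partial H_{\bar x^{k-1}}(y^k).
\end{equation}
By (A2), the function $F_{\bar y^k}-F_{y^k}$ is $L\norm{\bar y^k-y^k}$-Lipschitz on $X$, and $H_{\bar x^{k-1}}-H_{x^k}$ is $L\norm{x^k-\bar x^{k-1}}$-Lipschitz on $Y$. Lemma~\ref{lem:transfer}(i) now gives \eqref{eq:errors}. To obtain \eqref{eq:distance}, take squared norms in $(z^k-z)+S_kw^k=z^{k-1}-z+e^k$.
\end{proof}

We fix such a sequence $(w^k)$ and define
\[
m_k=\norm{w^k}+\norm{e^k},\qquad R_k=1+\sum_{i=1}^k\norm{e^i}\qquad(k\ge1),
\]
\[
d_k=\norm{w^k-w^{k-1}}+\norm{e^k},\qquad p^k=(p_1^k,p_2^k)=\zeta^k+S_kw^{k-1}\qquad(k\ge2).
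\]
Note that $\norm{\zeta^k}\le Cm_k$. The next lemma shows that $m_k$ is almost nonincreasing.

\begin{lemma}\label{lem:residual}
There are $c\in(0,1)$ and $N\ge2$ such that $E_k:=\norm{w^k}_{k,*}^2+c\norm{e^k}_k^2$ satisfies
\begin{equation}\label{eq:residual}
(\forall k>N)\quad E_k+\frac{1-\delta}\delta\norm{e^k}_k^2+c\norm{p^k}_k^2\le(1+\nu_k)E_{k-1}.
\end{equation}
Consequently, for every $n\ge N$,
\begin{equation}\label{eq:tail}
\sup_{k\ge n}m_k^2+\sum_{k>n}d_k^2\le Cm_n^2\qquad\text{and}\qquad R_{2n}-R_n\le C\sqrt n\,m_n.
\end{equation}
\end{lemma}

\begin{proof}
Expanding the squares gives
\[
\norm{e^k}_k^2-\norm{p^k}_k^2=2\innp{\zeta^k,w^k-w^{k-1}}+\norm{w^k}_{k,*}^2-\norm{w^{k-1}}_{k,*}^2.
\]
The inner product is nonnegative because $T$ is monotone. Thus
\begin{equation}\label{eq:mono}
\norm{w^k}_{k,*}^2+\norm{p^k}_k^2-\norm{e^k}_k^2\le\norm{w^{k-1}}_{k,*}^2.
\end{equation}
We next bound $e^k$ in terms of $p^k$. Since $\eta^k=p_2^k-\sigma_{k-1}v^{k-1}$ and $\norm{\eta^{k-1}}\le Cm_{k-1}$, the first estimate in \eqref{eq:errors} yields
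\[
\norm{e_1^k}\le\varepsilon_k(\norm{p^k}+m_{k-1}),\qquad\norm{e_1^{k-1}}\le\varepsilon_km_{k-1}.
\]
Also,
\[
\xi^k-\alpha_{k-2}\xi^{k-1}=p_1^k+(\alpha_{k-2}\tau_{k-2}-\tau_{k-1})u^{k-1}-\alpha_{k-2}e_1^{k-1},
\]
and the coefficients of $u^{k-1}$ are square-summable by \eqref{eq:P}. The second estimate in \eqref{eq:errors} therefore gives
\[
\norm{e^k}_k\le(L+o(1))\norm{p^k}_k+\varepsilon_km_{k-1}.
\]
Because $L^2<\delta$, we can choose $c\in(0,1)$ with $(1/\delta+c)L^2<1-c$. By Young's inequality, for all large $k$,
\[
(1/\delta+c)\norm{e^k}_k^2\le(1-c)\norm{p^k}_k^2+\nu_km_{k-1}^2.
\]
Add this to \eqref{eq:mono}. Since $C^{-1}m_k^2\le E_k\le Cm_k^2$, the estimate \eqref{eq:residual} follows from \eqref{eq:norms}.

Iterating \eqref{eq:residual} gives $E_k\le CE_n$ for $k\ge n\ge N$. Summing it then gives $\sum_{k>n}(\norm{e^k}^2+\norm{p^k}^2)\le CE_n$. As $S_k(w^k-w^{k-1})=e^k-p^k$, we obtain the first estimate in \eqref{eq:tail}. The second follows by the Cauchy--Schwarz inequality.
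\end{proof}

\begin{lemma}\label{lem:growth}
The following estimates hold.
\begin{enumerate}
\item For $n\ge1$, we have $\norm{z^n-z^*}+\norm{\sum_{k=1}^nw^k}\le CR_n$.
\item For $n\ge1$ and $z\in\HH_1\times\HH_2$,
\[
\sum_{k=1}^n\big(2\innp{w^k,z^k-z}+\norm{w^k}_{k,*}^2\big)\le C(R_n+\norm{z-z^*})^2.
\]
\item For $n\ge N$, we have $nm_n^2+\sum_{k=1}^nm_k^2\le CR_n^2$.
\item For $l\ge n\ge N$, we have $R_l\le C(l/n)^{\delta/2}R_n$.
\end{enumerate}
In particular, $R_n^2=O(n^\delta)$ and $m_n^2=O(n^{\delta-1})$.
\end{lemma}

\begin{proof}
(i): By \eqref{eq:distance}, \eqref{eq:norms}, and Lemma~\ref{lem:gap}(i), every saddle-point $z$ satisfies
\begin{equation}\label{eq:fejer}
\norm{z^k-z}_k\le(1+\nu_k)\norm{z^{k-1}-z}_{k-1}+C\norm{e^k}.
\end{equation}
Iterating gives $\norm{z^n-z^*}\le CR_n$. Next, $w^k=S_k^{-1}e^k-S_k^{-1}\zeta^k$, and
\[
\sum_{k=1}^nS_k^{-1}\zeta^k=S_n^{-1}(z^n-z^*)-S_1^{-1}(z^0-z^*)+\sum_{k=1}^{n-1}(S_k^{-1}-S_{k+1}^{-1})(z^k-z^*).
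\]
The right side has norm at most $CR_n$, because $\sum_k\norm{S_k^{-1}-S_{k+1}^{-1}}<\infty$.

(ii): Put $D=R_n+\norm{z-z^*}$. For $k\le n$, part (i) shows that the right side of \eqref{eq:distance} is at most $\norm{z^{k-1}-z}_{k-1}^2+\nu_kD^2+CD\norm{e^k}$. Sum over $k$.

(iii): Part (ii) with $z=z^*$, together with $\sum_{k\le n}\norm{e^k}^2\le R_n^2$, bounds the sum. By \eqref{eq:tail}, we also have $(n-N+1)m_n^2\le C\sum_{k=N}^nm_k^2$.

(iv): Take $z=z^*$ in \eqref{eq:distance} and apply Young's inequality. Since $1+c+k/\delta\le(k+2)/\delta$, we get
\[
\norm{z^k-z^*}_k^2+E_k\le\Big(1+\frac\delta k\Big)\norm{z^{k-1}-z^*}_k^2+\frac{k+2}\delta\norm{e^k}_k^2.
\]
Add $(k+2)/(1-\delta)$ times \eqref{eq:residual}. The two terms $\frac{k+2}{\delta}\norm{e^k}_k^2$ cancel. Since $k+2\le(1+\delta/k)(k+2-\delta)$, for $k>N$ we obtain
\[
V_k:=\norm{z^k-z^*}_k^2+\frac{k+3-\delta}{1-\delta}E_k\le(1+\nu_k)\Big(1+\frac\delta k\Big)V_{k-1}.
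\]
By (i) and (iii), $V_n\le CR_n^2$. Hence $lm_l^2\le CV_l\le C(l/n)^\delta R_n^2$ for $l\ge n$, and \eqref{eq:tail} gives $R_{2l}-R_l\le C(l/n)^{\delta/2}R_n$. Sum this over $l=n,2n,4n,\dots$ and use that $(R_l)$ is nondecreasing.
\end{proof}

\section{Convergence results}\label{sec:conv}

Lemma~\ref{lem:growth} allows the iterates to grow. The next two propositions exclude such growth in two different situations.

\begin{proposition}\label{prop:finite}
If $\HH_1$ or $\HH_2$ is finite-dimensional, then $\sum_k\norm{e^k}<\infty$.
\end{proposition}

\begin{proof}
We consider only indices $j$ with $n_j:=2^j\ge N$. Put
\[
I_j=\{n_j+1,\dots,2n_j\},\qquad r_j=R_{n_j},\qquad\omega_j=r_j/\sqrt{n_j},\qquad P_k=\innp{w^k,z^k-z^*}\ge0.
\]
On the block $I_j$, distances are of size at most $r_j$ and residuals are of size at most $\omega_j$. More precisely, Lemma~\ref{lem:growth}, \eqref{eq:tail}, and the Cauchy--Schwarz inequality give
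\begin{gather}
\max_{k\le3n_j}\norm{z^k-z^*}\le Cr_j,\qquad\Big\|\sum_{k\in I_j}w^k\Big\|\le Cr_j,\qquad\sum_{k\in I_j}P_k\le Cr_j^2,\label{eq:block1}\\
\sup_{k\ge n_j}m_k\le C\omega_j,\qquad\sum_{k=n_j+1}^{3n_j}d_k\le Cr_j,\qquad\omega_i\le C2^{-(1-\delta)(i-j)/2}\omega_j\quad(i>j).\label{eq:block2}
\end{gather}

\emph{Step 1: either component controls the whole residual.}
Split $f(z^k)-f(z^{k-1})$ at $(x^k,y^{k-1})$ for a lower bound and at $(x^{k-1},y^k)$ for an upper bound. The subgradient inequalities give
\[
\innp{u^{k-1},\xi^k}-\innp{v^k,\eta^k}\le f(z^k)-f(z^{k-1})\le\innp{u^k,\xi^k}-\innp{v^{k-1},\eta^k}.
\]
Substituting $\zeta^k=e^k-S_kw^k$, we obtain
\[
\big|f(z^k)-f(z^{k-1})+\tau_{k-1}\norm{u^k}^2-\sigma_{k-1}\norm{v^k}^2\big|\le Cm_kd_k.
\]
By \eqref{eq:block2}, $\sum_{k\in I_j}m_kd_k\le C\omega_jr_j$. By Lemma~\ref{lem:gap}(ii), $|f(z^k)-f^*|\le C\omega_jr_j$ for $k=n_j$ and $k=2n_j$. Summing over $I_j$ thus yields
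\[
\Big|\sum_{k\in I_j}\big(\tau_{k-1}\norm{u^k}^2-\sigma_{k-1}\norm{v^k}^2\big)\Big|\le C\omega_jr_j=C2^{-j/2}r_j^2.
\]
Since also $\norm{e^k}^2\le m_kd_k$, it follows that
\begin{equation}\label{eq:equi}
\sum_{k\in I_j}m_k^2\le C\min\Big\{\sum_{k\in I_j}\norm{u^k}^2,\sum_{k\in I_j}\norm{v^k}^2\Big\}+C2^{-j/2}r_j^2.
\end{equation}

\emph{Step 2: early residuals are almost orthogonal to late iterates.}
Fix $i>j$ and put $\kappa=2^{-(1-\delta)\min\{j,i-j\}/4}$. Let $k\in I_j$ and $n_i<l\le3n_i$. Applying Lemma~\ref{lem:gap}(i) twice, with (A3) in between, we get
\begin{align*}
P_k-\innp{u^k,x^l-x^*}&=\innp{w^k,z^k-(x^l,y^*)}\ge f(x^k,y^*)-f(x^l,y^k)\\
&\ge f(x^*,y^l)-f(x^l,y^k)\ge-\innp{w^l,z^l-(x^*,y^k)}\ge-C\omega_ir_i.
\end{align*}
So the positive part of $\innp{u^k,x^l-x^*}$ is at most $P_k+C\omega_ir_i$. The identity $|a|=2a_+-a$ and \eqref{eq:block1} now give
\begin{equation}\label{eq:position}
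\sum_{k\in I_j}|\innp{u^k,x^l-x^*}|\le C(r_j^2+n_j\omega_ir_i+r_jr_i)\le C\kappa^2n_j\omega_jr_i.
\end{equation}
The last inequality uses $r_j\le r_i$, $r_j=2^{-j/2}n_j\omega_j$, and \eqref{eq:block2}. Similarly,
\begin{align*}
P_k-\innp{v^k,y^l-y^*}&\ge f(x^k,y^l)-f(x^*,y^k)\\
&\ge f(x^k,y^l)-f(x^l,y^*)\ge-\innp{w^l,z^l-(x^k,y^*)}\ge-C\omega_ir_i,
\end{align*}
so \eqref{eq:position} also holds for $\innp{v^k,y^l-y^*}$.

\emph{Step 3: early residuals are almost orthogonal to late residuals.}
We use a Landau--Kolmogorov type interpolation, comparing $u^l$ with a difference quotient. Let $h=\lceil\kappa\sqrt{n_i}\,\rceil$. Since $1\le\kappa\sqrt{n_i}\le n_i$, we have $h\le2\kappa\sqrt{n_i}$ and $h\le n_i$. For $l\in I_i$,
\[
\Big(\sum_{s=l+1}^{l+h}\tau_{s-1}\Big)u^l=(x^l-x^*)-(x^{l+h}-x^*)+b^l,\qquad
b^l:=\sum_{s=l+1}^{l+h}\big(e_1^s+\tau_{s-1}(u^l-u^s)\big).
\]
Here $\norm{b^l}\le Ch\sum_{s=l+1}^{l+h}d_s$, so $\sum_{l\in I_i}\norm{b^l}\le Ch^2r_i$ by \eqref{eq:block2}. Take inner products with $u^k$, sum the absolute values, and apply \eqref{eq:position} at $l$ and at $l+h$. This gives
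\[
h\sum_{k\in I_j}\sum_{l\in I_i}|\innp{u^k,u^l}|\le Cn_j\omega_jr_i(\kappa^2n_i+h^2)\le Cn_j\omega_jr_ih^2.
\]
The double sum is therefore at most $C\kappa\,n_j\omega_j\,n_i\omega_i$. Each of its terms is at most $C\omega_j\omega_i$. Hence
\begin{equation}\label{eq:orth}
\sum_{k\in I_j}\sum_{l\in I_i}\innp{u^k,u^l}^2\le C\kappa\,r_j^2r_i^2.
\end{equation}
Replacing $(u,x,e_1,\tau)$ by $(v,y,e_2,\sigma)$ proves the same estimate for $\innp{v^k,v^l}$.

\emph{Step 4: summation over the blocks.}
Suppose that $\HH_1$ is finite-dimensional. In the other case, use $v^k$ in place of $u^k$. Define $W_j=r_j^{-2}\sum_{k\in I_j}\innp{u^k,\cdot}u^k$. Then \eqref{eq:orth} is the hypothesis of Lemma~\ref{lem:trace} with $\theta=2^{-(1-\delta)/4}$, so $\sum_j\sqrt{\tr W_j}<\infty$. By \eqref{eq:tail} and \eqref{eq:equi},
\[
r_{j+2}-r_{j+1}\le C\sqrt{2n_j}\,m_{2n_j}\le C\Big(\sum_{k\in I_j}m_k^2\Big)^{1/2}\le C\big(\sqrt{\tr W_j}+2^{-j/4}\big)r_{j+1}.
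\]
Fact~\ref{fact:standard}(iii) shows that $(r_j)$ is bounded.
\end{proof}

We say that the coupling is \emph{smooth in $x$} if the following condition holds.
\begin{itemize}[leftmargin=3em]
\item[(S)] We have $X'=\HH_1$, and there is $M\ge0$ such that, for all $y,y'\in Y$, the function $f(\cdot,y)-f(\cdot,y')$ is differentiable with an $M(1+\norm{y-y'})$-Lipschitz gradient.
\end{itemize}
The function \eqref{eq:bilinear} satisfies (S) with $M=0$.

\begin{proposition}\label{prop:smooth}
Suppose that {\rm(S)} holds. Then:
\begin{enumerate}
\item $(\norm{z^k-z})_k$ converges for every saddle-point $z$;
\item $\sum_km_k^2<\infty$;
\item $\sup_{n\ge1}\sup_{z\in B}\sum_{k=1}^nG(z^k,z)<\infty$ for every bounded set $B\subseteq X\times Y$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:growth}, $m_k\to0$. By \eqref{eq:tail}, the sequences $\norm{e^k}$ and $\norm{w^k-w^{k-1}}$ are square-summable. In view of $\zeta^k=e^k-S_kw^k$ and \eqref{eq:P}, so are $\norm{\zeta^k-\zeta^{k-1}}$ and $\norm{\bar x^{k-1}-x^k}$.

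Fix $z=(x,y)\in X\times Y$. Put $D_k=f(\cdot,y^k)-f(\cdot,y)$ and $q^k=\nabla D_k(x^k)$. Let $k\ge2$. By (A2) and (S),
\begin{equation}\label{eq:q}
\norm{q^k}\le L\norm{z^k-z},\qquad\norm{q^k-q^{k-1}}\le M(1+\norm{z^k-z})\norm{\xi^k}+L\norm{\eta^k}.
\end{equation}
Write $\Delta_k$ for any quantity of the form $\varepsilon_k(\norm{\zeta^k}+\varepsilon_k)(1+\norm{z^k-z})$. Lemma~\ref{lem:inexact} and \eqref{eq:optimality} give
\[
f(x^k,y^k)-f(x,y^k)\le\frac{\innp{e_1^k-\xi^k,x^k-x}}{\tau_{k-1}},\qquad
D_k(\bar x^{k-1})\ge\frac{\innp{\eta^k,y^k-y}}{\sigma_{k-1}}.
\]
Since $\norm{e_1^k}\le\varepsilon_k\norm{\zeta^k}$, we deduce that
\begin{equation}\label{eq:smooth1}
G(z^k,z)\le-\innp{\zeta^k,z^k-z}_k+D_k(\bar x^{k-1})-D_k(x^k)+\Delta_k.
\end{equation}
We have $\bar x^{k-1}-x^k=\xi^{k-1}-\xi^k+(\alpha_{k-2}-1)\xi^{k-1}$ and $\norm{\xi^{k-1}}\le\norm{\zeta^k}+\varepsilon_k$. A first-order expansion of $D_k$ at $x^k$, with remainder controlled by (S), and then \eqref{eq:q} yield
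\begin{equation}\label{eq:smooth2}
\begin{aligned}
D_k(\bar x^{k-1})-D_k(x^k)&\le\innp{q^k,\xi^{k-1}-\xi^k}+\Delta_k\\
&\le\innp{q^{k-1},\xi^{k-1}}-\innp{q^k,\xi^k}+\innp{q^k-q^{k-1},\xi^k}+\Delta_k.
\end{aligned}
\end{equation}
By Lemma~\ref{lem:transfer}(ii), $u^k-q^k\in\partial F_y(x^k)$ for every $k\ge1$. Monotonicity of $\partial F_y$ therefore gives
\begin{equation}\label{eq:smooth3}
\innp{q^k-q^{k-1},\xi^k}\le\innp{u^k-u^{k-1},\xi^k}\le\Delta_k.
\end{equation}
This is the reason why $M$ imposes no restriction on the step sizes.

Put $U_k=\norm{z^k-z}_k^2+2\innp{q^k,\xi^k}$. We have
\[
-2\innp{\zeta^k,z^k-z}_k=\norm{z^{k-1}-z}_k^2-\norm{z^k-z}_k^2-\norm{\zeta^k}_k^2.
\]
Young's inequality and the boundedness of $(\zeta^k)$ give $2\Delta_k\le\frac12\norm{\zeta^k}_k^2+\nu_k(1+\norm{z^{k-1}-z}^2)$. Combining these relations with \eqref{eq:norms} and \eqref{eq:smooth1}--\eqref{eq:smooth3}, we obtain
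\begin{equation}\label{eq:smooth4}
2G(z^k,z)+\tfrac12\norm{\zeta^k}_k^2+U_k\le U_{k-1}+\nu_k(1+\norm{z^{k-1}-z}^2).
\end{equation}

(i): By \eqref{eq:q} and $\xi^k\to0$, we have $1+U_k=(1+o(1))(1+\norm{z^k-z}^2)$. If $z$ is a saddle-point, then $G(z^k,z)\ge0$. Thus $0\le1+U_k\le(1+\nu_k)(1+U_{k-1})$ for large $k$, and Fact~\ref{fact:standard}(iii) applies.

(ii): The iterates are bounded by (i). Summing \eqref{eq:smooth4} with $z=z^*$ gives $\sum_k\norm{\zeta^k}^2<\infty$. Now use $m_k\le C(\norm{\zeta^k}+\norm{e^k})$.

(iii): The quantities $|U_k|$ and $\norm{z^k-z}$ are bounded uniformly in $k$ and $z\in B$. Sum \eqref{eq:smooth4} over $2\le k\le n$, and bound $G(z^1,z)$ by Lemma~\ref{lem:gap}(i).
\end{proof}

We now state our two convergence theorems.

\begin{theorem}\label{thm:values}
Suppose that {\rm(A1)--(A3)} and \eqref{eq:P} hold, and let $(z^k)$ be generated by \eqref{eq:scheme}. Then, for every $\delta\in(\tau\sigma L^2,1)$:
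\begin{enumerate}
\item $\norm{z^k}^2=O(k^\delta)$ and $\norm{z^{k+1}-z^k}^2+\dist^2(0,T(z^k))=O(k^{\delta-1})$;
\item $|f(\hat x_k,\hat y_k)-f(x^*,y^*)|=O(k^{\delta-1})$;
\item every weak sequential cluster point of $(z^k)$ or of $(\hat z_k)$ is a saddle-point.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): This follows from Lemma~\ref{lem:growth}, since $w^k\in T(z^k)$ and $\norm{\zeta^k}\le Cm_k$.

(ii): Let $z\in X\times Y$. Convexity of $G(\cdot,z)$, Lemma~\ref{lem:gap}(i), and Lemma~\ref{lem:growth}(ii) give
\begin{equation}\label{eq:ergodic}
G(\hat z_{n-1},z)\le\frac1n\sum_{k=1}^nG(z^k,z)\le\frac Cn(R_n+\norm{z-z^*})^2.
\end{equation}
We have $\norm{\hat z_{n-1}-z^*}\le CR_n$. Take $z=(x^*,\hat y_{n-1})$ and $z=(\hat x_{n-1},y^*)$, and apply Lemma~\ref{lem:gap}(ii). This gives $|f(\hat z_{n-1})-f^*|\le CR_n^2/n=O(n^{\delta-1})$.

(iii): A weakly convergent subsequence of $(z^k)$ is bounded, so along it $G(z^k,z)\le\norm{w^k}\norm{z^k-z}\to0$. For the averages, the right side of \eqref{eq:ergodic} tends to zero. In both cases Lemma~\ref{lem:gap}(iii) applies.
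\end{proof}

\begin{theorem}\label{thm:iterates}
In the setting of Theorem~\ref{thm:values}, suppose that $\HH_1$ is finite-dimensional, or that $\HH_2$ is finite-dimensional, or that {\rm(S)} holds. Then:
\begin{enumerate}
\item $(z^k)$ and $(\hat z_k)$ converge weakly to the same saddle-point;
\item $|f(\hat x_k,\hat y_k)-f(x^*,y^*)|=O(1/k)$;
\item $\norm{z^{k+1}-z^k}+\dist(0,T(z^k))+|f(x^k,y^k)-f(x^*,y^*)|=o(1/\sqrt k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The three conclusions of Proposition~\ref{prop:smooth} hold in all cases. Indeed, if one space is finite-dimensional, then $(R_n)$ is bounded by Proposition~\ref{prop:finite}. The first conclusion then follows from \eqref{eq:fejer} and Fact~\ref{fact:standard}(iii), the second from Lemma~\ref{lem:growth}(iii), and the third from \eqref{eq:ergodic}.

(i): The first conclusion, Theorem~\ref{thm:values}(iii), and Fact~\ref{fact:standard}(ii) give weak convergence of $(z^k)$ to a saddle-point. The averages have the same weak limit.

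(ii): The points $(x^*,\hat y_k)$ and $(\hat x_k,y^*)$ form a bounded set. Combine the third conclusion with the first inequality in \eqref{eq:ergodic} and Lemma~\ref{lem:gap}(ii).

(iii): By \eqref{eq:tail} and the second conclusion, $km_k^2\le C\sum_{k/2\le n\le k}m_n^2\to0$. The claim follows from $\norm{\zeta^k}+\norm{w^k}\le Cm_k$, Lemma~\ref{lem:gap}(ii), and the boundedness of $(z^k)$.
\end{proof}

By Example~\ref{ex:classes}(ii), Theorem~\ref{thm:iterates} covers convex programs in a Hilbert space with finitely many nonsmooth Lipschitz constraints, provided that the Lagrangian has a saddle-point.

\section{Counterexamples}\label{sec:counter}

In this section the parameters are constant:
\begin{equation}\label{eq:constant}
\tau_k\equiv\tau,\qquad\sigma_k\equiv\sigma,\qquad\alpha_k\equiv1,\qquad\beta_k\equiv0.
\end{equation}
By the rescaling in Section~\ref{sec:algorithm}, it suffices to construct the examples for $\tau=\sigma=1$. In both of them $X=X'=\HH_1$ and $Y=Y'$, so $f$ is convex-concave on the whole set where it is evaluated. We identify $\R^2$ with $\CC$, with $\innp{a,b}=\operatorname{Re}(a\overline b)$. The auxiliary notation of each proof is local to that proof.

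\subsection{The step-size threshold}

\begin{theorem}\label{thm:threshold}
Let $\tau,\sigma,L>0$ satisfy $\tau\sigma L^2>1$. There is a problem with $\HH_1=\R^2$, $\HH_2=\R^3$, and $f\in C^\infty$ that satisfies {\rm(A1)--(A3)} and {\rm(S)} and has the following property. For some initial point, the iterates of \eqref{eq:scheme} with parameters \eqref{eq:constant} do not converge, and $\lim_kf(\hat x_k,\hat y_k)<f^*$.
\end{theorem}

\begin{proof}
\emph{Step 1: construction.}
After rescaling, $L>1$. For $\lambda\in\CC\setminus\{1\}$ with $|\lambda|=1$, put $s=|\lambda-1|$ and $b=2-\lambda^{-1}$. Then $|b|^2=1+2s^2$, so $s^2/(|b|-1)=(|b|+1)/2\to1$ as $\lambda\to1$. We can therefore choose $\lambda$, and then $0<\varepsilon<(|b|-1)/2$, such that
\begin{equation}\label{eq:choice}
s+\frac{s^2}{|b|-1-2\varepsilon}+\varepsilon<L.
\end{equation}
Let $B$ be the closed unit disc and let $B'=(1+\varepsilon)B$. Define
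\[
Q_0(x)=x-\Pro_{B'}x,\qquad\psi_0(x)=|Q_0(x)|,\qquad g_0(x)=\big(|x|^2-(1+\varepsilon)^2\big)_+.
\]
Let $Q,\psi,g$ be their convolutions with a smooth radial probability density supported in $\varepsilon B$. These functions are smooth, and they vanish on $B$ together with their derivatives. The maps $Q$ and $\psi$ are $1$-Lipschitz and have Lipschitz derivatives. The function $\psi$ is convex, and $g\ge0$. For $|\mu|=1$ we have $Q(\mu x)=\mu Q(x)$ and $\psi(\mu x)=\psi(x)$. Finally, $|Q(b)|$ and $\psi(b)$ are at least $|b|-1-2\varepsilon>0$.

Put $c=s^2/Q(b)\in\CC$ and $Y=B\times\R_+$. For a constant $A>0$, define
\[
f(x,(y,t))=\innp{(\lambda-1)x+cQ(x),y}+Ag(x)+\varepsilon t\psi(x)-\tfrac12t^2.
\]

\emph{Step 2: the assumptions.}
For $y\in B$, the continuous function $\chi=\innp{cQ_0(\cdot),y}+Ag_0$ vanishes on $B'$. We have $|Q_0|\le g_0$, and the second derivatives of $Q_0$ are bounded outside $B'$. Hence, for $A$ large and independent of $y$, the function $\chi$ is nonnegative and has a positive semidefinite Hessian outside $B'$. On a line that misses $B'$, it is therefore convex. On a line that meets $B'$, it vanishes on a segment and is convex and nonnegative on the two remaining half-lines, so it is again convex. Convolution preserves convexity, and $f$ is concave in $(y,t)$. This proves (A1).

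By \eqref{eq:choice}, the map $x\mapsto((\lambda-1)x+cQ(x),\varepsilon\psi(x))$ is $L$-Lipschitz, which proves (A2). Its derivative is Lipschitz, which proves (S). The origin is a saddle-point, and $f^*=0$.

\emph{Step 3: the iterates.}
Start from $x^0=y^0=1$ and $t^0=0$. We claim that $x^k=y^k=\lambda^k$ for all $k$. Assume this up to index $k$. The maximization step is
\[
y^{k+1}=\Pro_B\big(y^k+(\lambda-1)\bar x^k+cQ(\bar x^k)\big),\qquad t^{k+1}=\tfrac12\big(t^k+\varepsilon\psi(\bar x^k)\big).
\]
For $k=0$ it gives $y^1=\lambda$. For $k\ge1$ we have $\bar x^k=b\lambda^k$ and
\[
(\lambda-1)b+cQ(b)=(\lambda-1)(2-\lambda^{-1})+(\lambda-1)(\lambda^{-1}-1)=\lambda-1,
\]
so $y^{k+1}=\lambda^{k+1}$. The gradient of $f(\cdot,(y^{k+1},t^{k+1}))$ at $\lambda^{k+1}$ is $(\lambda^{-1}-1)y^{k+1}=x^k-\lambda^{k+1}$. Hence the minimization step gives $x^{k+1}=\lambda^{k+1}$, which proves the claim.

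Thus $(x^k)$ does not converge. The averages of $x^k$ and $y^k$ tend to $0$, while $t^k\to\varepsilon\psi(b)$. The values at the averaged iterates therefore tend to $-\varepsilon^2\psi(b)^2/2<0$.
\end{proof}

\subsection{Unbounded iterates in infinite dimension}

In the next example the primal iterates spiral along the boundaries of convex cones. Each extrapolation leaves the cones by a small amount, and these violations accumulate in the multipliers.

\begin{theorem}\label{thm:unbounded}
Let $\tau,\sigma,L>0$ satisfy $\tau\sigma L^2<1$, and let $\HH_1$ and $\HH_2$ be infinite-dimensional. There is a continuous $f$, affine in $y$, that satisfies {\rm(A1)--(A3)} and has the following property. For some initial point, the iterates of \eqref{eq:scheme} with parameters \eqref{eq:constant} satisfy
\[
\sup_k\norm{y^k}=\infty\qquad\text{and}\qquad\sup_k\,k\,|f(\hat x_k,\hat y_k)-f^*|=\infty.
\]
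\end{theorem}

\begin{proof}
\emph{Step 1: construction.}
After rescaling, $0<L<1$. Put
\[
\rho_j=1-2^{-j},\qquad\kappa_j=(1-\rho_j^2)^{1/2},\qquad\lambda_j=\rho_j(\rho_j+\mathrm i\kappa_j).
\]
Choose $j_0\ge2$ such that $\kappa_j\le L/2$ for $j\ge j_0$. Partition the integers $j\ge j_0$ into consecutive finite intervals $J_1,J_2,\dots$ with $\sum_{j\in J_n}1/j\ge n$, and put $N_n=2^{\max J_n}$.

We may take both spaces to be $\ell^2(\CC)\times\ell^2(\R)$, since any remaining coordinates can be omitted from $f$. Write $x=(p,s)$ and $y=(q,t)$, where $p,s,q$ are indexed by $j\ge j_0$ and $t$ by $n\ge1$. Let $Y=\{(q,t):t\ge0\}$, and define
\begin{gather*}
f_0(x,q)=\sum_j\Big(\kappa_j\innp{p_j,q_j}+\frac{1-\rho_j}{2\rho_j}s_j^2\Big),\qquad
\psi_n(x)=\frac L2\max_{j\in J_n}(|p_j|-s_j)_+,\\
f(x,y)=f_0(x,q)+\sum_nt_n\Big(\psi_n(x)-\frac1{N_n}\Big).
\end{gather*}
The map $x\mapsto((\kappa_jp_j)_j,(\psi_n(x))_n)$ vanishes at $0$, and its squared Lipschitz constant is at most $L^2/4+L^2/2$. Also $(1/N_n)_n\in\ell^2$. Hence $f$ is continuous and satisfies (A2). Each $\psi_n$ is convex, so (A1) holds. The origin is a saddle-point, and $f^*=0$.

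\emph{Step 2: the iterates.}
Start from $p_j^0=s_j^0=1/j$, $q_j^0=-\mathrm i\rho_j/j$, and $t^0=0$. For $f_0$ the method reads
\[
q_j^{k+1}=q_j^k+\kappa_j\bar p_j^{\,k},\qquad p_j^{k+1}=p_j^k-\kappa_jq_j^{k+1},\qquad s_j^{k+1}=\rho_js_j^k,
\]
where the bar denotes extrapolation. Direct computation gives
\[
1-\lambda_j=\kappa_j(\kappa_j-\mathrm i\rho_j),\qquad2\lambda_j-1=(\rho_j+\mathrm i\kappa_j)^2,\qquad(\lambda_j-1)^2=-\kappa_j^2(2\lambda_j-1).
\]
The first identity shows that $p_j^1=\lambda_j/j$. The third shows that $\lambda_j$ is a characteristic root of the recursion $p_j^{k+1}-2p_j^k+p_j^{k-1}=-\kappa_j^2(2p_j^k-p_j^{k-1})$. Therefore
\[
p_j^k=\lambda_j^k/j,\qquad s_j^k=\rho_j^k/j=|p_j^k|.
\]
In particular, all the nonnegative functions $\psi_n$ vanish at every $x^k$. Adding $\sum_nt_n\psi_n$ with $t\ge0$ thus does not change the outcome of any minimization step. By induction, $(x^k,q^k)$ are also the corresponding components of the iterates for $f$. The remaining components satisfy
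\begin{equation}\label{eq:t}
t_n^{k+1}=\big(t_n^k+\psi_n(\bar x^k)-1/N_n\big)_+.
\end{equation}

\emph{Step 3: growth of the multipliers.}
Since $|2\lambda_j-1|=1$, for $k\ge1$ we have
\[
|\bar p_j^{\,k}|-\bar s_j^{\,k}=\frac{\rho_j^{k-1}}j\big(1-(2\rho_j-1)\big)=\frac{2^{1-j}\rho_j^{k-1}}j.
\]
Let $j\in J_n$ and $2^{j-2}<k\le2^{j-1}$. Bernoulli's inequality gives $\rho_j^{k-1}\ge1/2$, so $\psi_n(\bar x^k)\ge L2^{-j-1}/j$. These values of $k$ contribute at least $L/(8j)$ to $\sum_{k<N_n}\psi_n(\bar x^k)$, and the ranges for different $j$ are disjoint. Hence \eqref{eq:t} gives
\[
t_n^k\ge Ln/8-2\qquad(N_n\le k\le2N_n).
\]
Thus $(y^k)$ is unbounded.

Now take $k=2N_n-1$. The average of $t_n^1,\dots,t_n^{k+1}$ is at least $Ln/16-1$. By convexity, all the functions $\psi_{n'}$ vanish at $\hat x_k$. Theorem~\ref{thm:iterates}(ii) applies to $f_0$, whose coupling is bilinear, and gives $f_0(\hat x_k,\hat q_k)\le C/N_n$. Therefore
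\[
N_nf(\hat x_k,\hat y_k)\le C+1-Ln/16\longrightarrow-\infty.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:end}

The convergence theory of the alternating proximity mapping method extends from bilinear coupling to all convex-concave functions with a finite coupling constant. Under \eqref{eq:P}, the values at the averaged iterates converge, and the constant $1$ in $\tau\sigma L^2<1$ cannot be increased. For the parameters \eqref{eq:constant} with $0<\tau\sigma L^2<1$, the iterates converge weakly for all such problems on a given pair of spaces if and only if at least one of the spaces is finite-dimensional. Smoothness of the coupling in $x$ restores convergence in arbitrary spaces.

Three questions remain. We have not settled the boundary case $\tau\sigma L^2=1$. Theorem~\ref{thm:unbounded} excludes the rate $O(1/k)$ in general, but we do not know whether the exponent in Theorem~\ref{thm:values} is optimal. Finally, our proofs require $(\alpha_k,\beta_k)\to(1,0)$, as do those of \cite{Ouyang}, and do not address other limits of the extrapolation parameters.

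\end{document}
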